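# Packet Drop Control for Arbitrary Update Sources in an Energy Harvesting Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an energy harvesting node that pays one unit of energy per ON slot and loses the status updates that arrive while it is OFF. Energy arrives as a Bernoulli process of rate $q$, and the update times are arbitrary. Under *partial* power down, the node detects an update before deciding to receive it. For this mode we analyze one rule: make the age threshold proportional to the empty part of the battery. With battery size $B\ge 6$, its long-run average age on every source is at most $\frac43\cdot\frac{B-1}{B-5}$ times that of a clairvoyant node, which knows all update times and holds all its energy in advance. On every renewal source with finite second moment, the same rule is within a factor $\frac{B-1}{B-5}$ of the best causal policy with known statistics and unlimited battery. The first bound holds even if the clairvoyant may reorder the inter-update times. Against that benchmark, and for sources that may react to acknowledgments, $4/3$ is the best possible constant as $q\to0$. Without reordering, the best constant is at least $9/7$. Under *full* power down, with bounded inter-update times and a large enough battery, the optimal worst-case age as $q\to0$ is $\Lambda/q$ for reacting sources and $\Lambda/(2q)$ for oblivious ones. Here $\Lambda$ is the mean wait for the next update.

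## I. Introduction

This paper asks how fresh an energy harvesting receiver can keep its information when it knows nothing about the source. Such a receiver must drop some updates to save energy. An update dropped now may be followed by a long silence, while energy spent now may be missed during a later burst. Event-driven sensors and intermittent links produce both situations, usually without a reliable statistical model.

Rafiee and Ozel [1] formulated this drop control problem for the age of information (AoI). They distinguished partial power down (P), in which the sleeping node still detects updates, from full power down (F), in which it does not. They designed age-threshold schemes for a Bernoulli source of known rate, with a unit or an unlimited battery. We ask how good age thresholds are among all policies, and whether their value survives without a memoryless source.

Age thresholds are well understood for energy harvesting transmitters that generate updates at will [2]–[5], and [6] analyzes a node that accepts memoryless arrivals whenever it can. Thresholds can also be learned when delays are i.i.d. with an unknown law [7]. Closest to our work are studies that replace the energy constraint by a fixed price per update. Saurav and Vaze [8] find the optimal threshold for Poisson arrivals and give competitive ratios for renewal arrivals with known statistics. For arbitrary update opportunities, Tseng and Hsu [9] give a randomized algorithm with asymptotic ratio $e/(e-1)$, and Liu et al. [10] give a deterministic one with ratio 3. These ratios concern age plus cost. They do not bound the age under an energy constraint, where the right price depends on the whole future of the source and saved energy can overflow.

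In this paper we keep the energy model of [1] and remove the assumptions on the source. Our results concern the long-run average age.

1. In mode (P) with $B\ge6$, one age-threshold rule is within $\frac43\cdot\frac{B-1}{B-5}$ of a clairvoyant node on every source (Theorem 1). The clairvoyant has neither a battery limit nor an energy causality constraint.
2. The same rule is within $\frac{B-1}{B-5}$ of the causal optimum on every renewal source with finite second moment. We give that optimum in closed form (Theorem 2).
3. The order $1/B$ of the battery loss in Theorem 2 is unavoidable. For sources that react to acknowledgments and small $q$, the constant $4/3$ is optimal against a clairvoyant that may reorder the inter-update times. Against one that may not, no policy beats $9/7$ (Theorem 3).
4. In mode (F), for bounded inter-update times and large batteries, we find the exact leading constants of the worst-case age as $q\to0$. Randomized wake-ups attain them (Theorem 4).

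Several tools are borrowed. Treating the empty part of a battery as a Lagrange multiplier comes from Lyapunov optimization [11], and a sampling debt plays the same role in [7]. Dual updates that serve both stochastic and adversarial inputs appear in online allocation [12], where the adversarial ratio worsens as the resource becomes scarce. Comparing two solutions at the same multiplier is familiar from [13], and random wake-ups from neighbor discovery [14]. The new step is the pair of relations (7) and (8) below. They show that *one* energy price for the clairvoyant certifies *every* threshold the node may be using, so the node never has to predict the right price.

## II. The Model

### A. Information Update Model

Time is slotted. We write $S_t=1$ if there is an update in slot $t$, and $D_t=1$ if the node is ON. A *reception* occurs when $D_tS_t=1$. Slot 0 counts as an update and a reception.

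A *source* chooses $S_t$ as any function of its private randomness and of the receptions before slot $t$. It may therefore react to acknowledgments. It is *oblivious* if it ignores the receptions, as does every fixed binary sequence. A *renewal source* is an oblivious source whose inter-update times are i.i.d. with finite second moment.

Fix a horizon $n$. The receptions cut $[0,n]$ into *cycles* of lengths $T_1,\dots,T_M$. The updates cut it into *gaps* of lengths $G_1,G_2,\dots$. The last cycle and the last gap are truncated at $n$, and each cycle is a union of gaps. With the area convention of [1], let

$$
Q_n=\sum_{i=1}^M T_i^2,\qquad \Delta=\limsup_{n\to\infty}\frac{\mathbb E Q_n}{2n},\qquad \Delta_0=\limsup_{n\to\infty}\frac{\mathbb E\sum_j G_j^2}{2n}. \tag{1}
$$

Thus $\Delta$ is the node's average AoI, and $\Delta_0$ is the average AoI of the update sequence itself.

### B. Energy Model

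The harvests $E_t$ are i.i.d. Bernoulli with mean $q\in(0,1)$. They are independent of the private randomness of the source and of the node. Put $m=1/q$. The battery has size $B$, is empty after slot 0, and obeys

$$
B_{t+1}=\min\{B_t-D_t+E_{t+1},\,B\},\qquad D_t\le B_t. \tag{2}
$$

A *causal policy* may randomize and may use all its past observations. In mode (P) it sees $S_t$ before choosing $D_t\le S_t$. In mode (F) it chooses $D_t$ first and sees $S_t$ only if $D_t=1$. For every policy and every $B\le\infty$,

$$
\mathbb E\sum_{t=1}^n D_t\le qn,\qquad \mathbb EM\le qn+1. \tag{3}
$$

### C. Clairvoyant Benchmarks

A *clairvoyant* sees the whole realization up to slot $n$. It then selects, possibly at random, a set of update slots of expected size at most $qn$. These cut $[0,n]$ into intervals of lengths $X_1,X_2,\dots$. Let $C_n$ be the infimum of $\mathbb E\sum_k X_k^2$. This relaxes the battery limit, energy causality and causality of information.

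Let $C_n^\circ\le C_n$ be the same infimum when the clairvoyant may first permute the gaps. This benchmark depends only on the histogram of the inter-update times. Define

$$
\Delta_C=\limsup_{n\to\infty} \frac{C_n}{2n},\qquad \Delta_C^\circ=\limsup_{n\to\infty}\frac{C_n^\circ}{2n}.
$$

For a reacting source, $\Delta_0$ and both benchmarks refer to the sequence that it produces against the policy under study. Throughout, $O(1)$ denotes a term bounded in $n$.

## III. Packet Drop Control with Partial Power Down

### A. A Battery-Driven Age Threshold

Let $6\le B<\infty$ and $K=B-1$. After each reception the node reads its remaining energy $b\in\{0,\dots,K\}$ and sets

$$
\tau=\frac2q\Big(1-\frac bK\Big). \tag{4}
$$

It then receives the first update that arrives at age at least $\tau$ and finds the battery nonempty. We call this policy $\pi_B$. It uses no information about the source. Let

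$$
\kappa_B=\Big(1-\frac4K\Big)^{-1}=\frac{B-1}{B-5}.
$$

Write $b_i$ and $\tau_i$ for the values used in cycle $i$. The first lemma says that cycles have average length at most about $m$, even when they are weighted by their thresholds.

**Lemma 1.** *Under $\pi_B$, for every source,*

$$
\mathbb E\sum_{i=1}^M 2\tau_i(T_i-m)\le \frac4K\,\mathbb E\sum_{i=1}^M T_i^2+m^2\Big(2K+\frac4K\Big). \tag{5}
$$

*This also holds when the last cycle is not truncated, provided that $\mathbb E\sum_i T_i^2<\infty$.*

*Proof.* Let $d_i=K-b_i$, and let $H_i$ be the energy arriving during cycle $i$. By (2), $d_{i+1}=(d_i+1-H_i)^+$. We use this formula to define $d_{M+1}$ as well. Squaring gives

$$
2d_i(H_i-1)\le d_i^2-d_{i+1}^2+(H_i-1)^2 .
$$

Cycles begin and end at stopping times, and each harvest is independent of the past. Conditionally on the history at the start of cycle $i$, Wald's identities therefore give $\mathbb EH_i=q\,\mathbb ET_i$ and $\mathbb E(H_i-qT_i)^2\le q\,\mathbb ET_i$. Put $\ell=\mathbb E\sum_iT_i\ge n$. By (3),

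$$
\begin{aligned}
\mathbb E\sum_i(H_i-1)^2&\le 2q\ell+2\,\mathbb E\sum_i(qT_i-1)^2\\
&=2q^2\,\mathbb E\sum_iT_i^2-2q\ell+2\,\mathbb EM\;\le\; 2q^2\,\mathbb E\sum_iT_i^2+2 .
\end{aligned}
$$

Since $2\tau_i(T_i-m)=\frac{2m^2}{K}\cdot2d_i(qT_i-1)$, the left side of (5) is at most $\frac{2m^2}{K}\big(K^2+2q^2\,\mathbb E\sum_iT_i^2+2\big)$. ∎

An empty battery can delay a reception beyond the threshold. If $b_i\ge1$, put $W_i=0$. If $b_i=0$, then $\tau_i=2m$, and we put $W_i=(I-2m)^+$, where $I$ is the geometric time to the next harvest. In both cases the node receives the first update of age at least $\tau_i+W_i$.

When $b_i=0$, every nondecreasing $\psi\ge0$ satisfies, conditionally on the past,

$$
\mathbb E\int_0^{W_i}\psi(x)\,dx\le e^{-2}\int_0^\infty e^{-x/m}\psi(x)\,dx . \tag{6}
$$

To see this, let $Z$ be a sum of $I$ independent unit exponentials. Then $Z$ is exponential with mean $m$, and $\mathbb E[Z\mid I]=I$. Jensen's inequality for the convex function $z\mapsto\int_0^{(z-2m)^+}\psi$ gives (6).

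### B. Arbitrary Sources

**Theorem 1.** *For every $q$, every finite $B\ge6$, every source and every horizon $n$, the policy $\pi_B$ satisfies*

$$
\mathbb EQ_n\le\kappa_B\Big(\frac43\,C_n^\circ+2m^2(B+3)\Big).
$$

*In particular, $\Delta\le\frac43\kappa_B\,\Delta_C^\circ\le\frac43\kappa_B\,\Delta_C$.*

*Proof.* For any $T$ and $\tau$, with $y=T-\tau$, direct expansion gives

$$
T^2=mT+\frac{m^2}4+2\tau(T-m)+y(y-m)-\Big(\tau-\frac m2\Big)^2 . \tag{7}
$$

Define $\phi(x)=\frac43\big((x-\frac34m)^+\big)^2$. For all $x,w\ge0$,

$$
(x+w)(x+w-m)\le\phi(x)+4w^2+2mw . \tag{8}
$$

Indeed, for $x\ge\frac34m$ the right side minus the left side equals $\frac13(x-\frac32m-3w)^2$. On $0\le x\le\frac34m$ the right side is constant and the left side is convex in $x$, and the inequality holds at both endpoints.

*The node.* Consider a cycle with $y_i=T_i-\tau_i\ge0$, and put $w=\min\{W_i,y_i\}$ and $x=y_i-w$. No update has age strictly between $\tau_i+W_i$ and $T_i$, because it would have been received. So the last gap $G^{(i)}$ of the cycle is at least $x$, and (8) yields

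$$
y_i(y_i-m)\le\phi(G^{(i)})+4W_i^2+2mW_i .
$$

Only the truncated cycle can have $y_i<0$. In that case $y_i\ge-2m$, so $y_i(y_i-m)\le6m^2$.

If $b_i=0$, then (6) with $\psi(x)=8x+2m$ gives

$$
\mathbb E[4W_i^2+2mW_i]\le10e^{-2}m^2<\tfrac94m^2=(\tau_i-m/2)^2 .
$$

The last term of (7) thus pays for the empty battery. Different cycles have different last gaps. Summing (7) over the cycles and using (3) and Lemma 1, we get

$$
\kappa_B^{-1}\,\mathbb EQ_n\le\frac54mn+\mathbb E\sum_j\phi(G_j)+m^2\Big(\frac{25}4+2K+\frac4K\Big). \tag{9}
$$

*The clairvoyant.* Its intervals $X_1,\dots,X_J$ partition the gaps, in whatever order, and $\mathbb EJ\le qn+1$. The function $\phi$ is convex with $\phi(0)=0$, hence superadditive. Therefore

$$
\sum_j\phi(G_j)\le\sum_k\phi(X_k)\le\frac43\sum_k\Big(X_k-\frac34m\Big)^2=\frac43\sum_kX_k^2-2mn+\frac34m^2J .
$$

Taking expectations and the infimum gives

$$
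\frac54mn+\mathbb E\sum_j\phi(G_j)\le\frac43C_n^\circ+\frac34m^2 .
$$

Substitute this into (9) and use $7+2K+4/K\le2(B+3)$. ∎

### C. Renewal Sources

Let a renewal source have update times $0=Z_0<Z_1<\cdots$ and generic gap $G$ with mean $\mu$, so that $\Delta_0=\mathbb EG^2/(2\mu)$. For $s\ge0$, let $T(s)$ be the first positive update time that is at least $s$, and let $f(s)=\mathbb ET(s)$.

The function $f$ is nondecreasing and satisfies $f(s)\ge s$. It is subadditive, as one sees by restarting the source at $T(s)$. For $s>0$, Wald's identity gives $f(s)=\mu\sum_{k\ge0}\Pr(Z_k<s)$. Define

$$
\Delta^*=\Delta_0+\int_0^{m}\big(1-qf(s)\big)^+ds . \tag{10}
$$

**Theorem 2.** *For every renewal source, every causal policy with any battery size has $\Delta\ge\Delta^*$, even if it knows the gap distribution. For finite $B\ge6$, the policy $\pi_B$ has $\Delta\le\kappa_B\Delta^*$.*

*Proof. Lower bound.* Let $a_k$ be the node's age just after its decision at $Z_k$. Fix $c>0$ and put $G'_k=\min\{Z_{k+1}-Z_k,\,c\}$. Counting area under the age curve,

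$$
Q_n\ge\sum_{k:\,Z_k\le n-c}\big(2a_kG_k'+G_k'^2\big).
$$

Here $G_k'$ is independent of $(Z_k,a_k)$. The expected number $u_n$ of terms satisfies $u_n/n\to1/\mu$.

An update with $a_k<s$ lies in $[t,t+s)$ for some reception slot $t$. The source restarts at $t$, so this interval contains $f(s)/\mu$ updates on average. By (3), the expected number of terms with $a_k<s$ is at most $(qn+1)f(s)/\mu$. Hence

$$
\mathbb E\sum_{k:\,Z_k\le n-c} a_k\ge\int_0^m\Big(u_n-\frac{(qn+1)f(s)}{\mu}\Big)^+ds .
$$

Divide the bound on $\mathbb EQ_n$ by $2n$, let $n\to\infty$, and then let $c\to\infty$. This gives $\Delta\ge\Delta^*$.

*Upper bound.* For $s>0$ we have $T(s)^2=\sum_k\mathbf 1\{Z_k<s\}(Z_{k+1}^2-Z_k^2)$. Take expectations and use $Z_k\mathbf 1\{Z_k<s\}=s\mathbf 1\{Z_k<s\}-\int_0^s\mathbf 1\{Z_k<x\}\,dx$. The result is

$$
\mathbb ET(s)^2=2(s+\Delta_0)f(s)-2\int_0^sf(x)\,dx , \tag{11}
$$

which also holds at $s=0$.

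Leave the last cycle untruncated. Given the past and $W_i$, the length $T_i$ is distributed as $T(\sigma)$ with $\sigma=\tau_i+W_i$. By (11), the conditional mean of $T_i^2-2(\tau_i+\Delta_0)(T_i-m)$ is

$$
2m\Delta_0+2\int_0^{\tau_i}\big(m-f(s)\big)\,ds+2\int_{\tau_i}^{\sigma}\big(f(\sigma)-f(s)\big)\,ds . \tag{12}
$$

We claim that the average of (12) over $W_i$ is at most $2m\Delta^*$. If $b_i\ge1$, the last integral vanishes and the claim follows from (10).

If $b_i=0$, then $\tau_i=2m$. The first two terms of (12) then sum to at most $2m\Delta^*-2\int_m^{2m}(f(s)-m)\,ds$, and

$$
\int_m^{2m}\big(f(s)-m\big)\,ds\ge\max\Big\{\frac{m^2}2,\;m\big(f(m)-m\big)\Big\}\ge\frac{mf(m)}3 .
$$

By subadditivity, the last integral in (12) is at most $\int_0^{W_i}f$, and $f(x)\le\lceil x/m\rceil f(m)$ for $x>0$. By (6), its mean is at most

$$
\frac{e^{-2}}{1-e^{-1}}\,mf(m)<\frac{mf(m)}3 .
$$

This proves the claim.

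Let $\widetilde Q=\sum_{i\le M}T_i^2\ge Q_n$ and $\ell=\mathbb E\sum_{i\le M}T_i$. By (11), the conditional second moments of the cycles are bounded, so $\mathbb E\widetilde Q=O(n)$. It follows that $\ell\le n+\mathbb ET_M\le n+O(\sqrt n)$. Summing the claim and applying Lemma 1 and (3),

$$
\kappa_B^{-1}\,\mathbb E\widetilde Q\le2\Delta_0\ell+2m(\Delta^*-\Delta_0)\,\mathbb EM+O(1)\le2\Delta^*n+O(\sqrt n). \qquad\blacksquare
$$

### D. Limits on All Causal Policies

**Theorem 3.** *Let $m=1/q$ be an even integer.*

*(a) There is a reacting source with bounded gaps on which every causal policy, with any battery size, has*

$$
\Delta\ge\frac43\Big(1-\frac{q^2}4\Big)\Delta_C^\circ\qquad\text{and}\qquad\Delta\ge\frac97\Big(1-\frac{q^2}4\Big)\Delta_C .
$$

*(b) On the periodic source with gap $m$, every causal policy with battery size $B$ has*

$$
\Delta\ge\Big(1+\frac{2(1-q)}{2B+3}\Big)\Delta^* .
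$$

*Proof of (a).* Let $h=m/2$. After each update, the source checks the node's age following its decision. If this age is below $h$, the next gap is 1. Otherwise the next gap is $3h$, and we call it *long*. Within a cycle, updates therefore occur at ages $1,2,\dots,h,4h,7h,\dots$.

We argue on each sample path. Moving $n$ back to the last update slot can only lower $Q_n$, and it changes the costs of the schedules below by $O(1)$. So assume that $n$ is an update slot. Let $\eta$ denote error terms bounded by a constant times $1+(M-qn)^+$. Since $M\le1+\sum_{t\le n}E_t$, their expectations are $O(\sqrt n)$.

Let cycle $i$ contain $k_i$ long gaps. Then $T_i\le h$ if $k_i=0$, and $T_i=h+3hk_i$ otherwise. Put $N=\sum_ik_i$ and $p=mN/n$. From $3hN\le n\le hM+3hN$ we get

$$
\tfrac13-\eta/n\le p\le\tfrac23 . \tag{13}
$$

The node's cost satisfies

$$
Q_n=\sum_i(T_i-h)^2+2hn-h^2M\ge\frac34mn+\frac94m^2\sum_ik_i^2-\eta . \tag{14}
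$$

We will use the fact that an integer $x$ can be split into $J$ nonnegative integers whose squares sum to at most $x^2/J+J/4$.

*With reordering.* Put all unit gaps together. Split their total length $n(1-\frac32p)$ into $\lfloor qn\rfloor-N$ parts, and keep each long gap as a separate interval. This uses at most $qn$ receptions, and its cost is at most

$$
mn\Big[\frac94p+\frac{(1-\frac32p)^2}{1-p}\Big]+\frac{qn}4+O(1)=\frac34mn\Big[1+\frac1{3(1-p)}\Big]+\frac{qn}4+O(1).
$$

The last bracket is convex in $p$. It is at most $\frac34+\frac94p$ at $p=\frac13$ and at $p=\frac23$, and hence between them. By (14), $Q_n\ge mn(\frac34+\frac94p)-\eta$. Together with (13), this gives

$$
\mathbb EQ_n\ge\tfrac43\big(C_n^\circ-qn/4\big)-O(\sqrt n). \tag{15}
$$

*Without reordering.* Let $N_1$ be the number of cycles with $k_i\ge1$, and let $N_2=N-N_1$. Exactly $N_1$ maximal runs of unit gaps are followed by a long gap. Each has length $wm$ for some $w\ge\frac12$.

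For such a run put $z=w+\frac12$ and $j=\lfloor z\rfloor$. Split the run into a random number $J\in\{j,j+1\}$ of parts, with $\mathbb EJ=z$. Then $\mathbb E[1/J]=\frac{2j+1-z}{j(j+1)}$, and we claim that

$$
w^2\,\mathbb E[1/J]\le w-\tfrac14 .
$$

For $j=1$, the right side minus the left side is $\frac14(w-1)^2(2w-1)\ge0$. For $j\ge2$, use $z(2j+1-z)\le j(j+1)+\frac14$. The left side is then at most

$$
\frac{w^2}z+\frac1{4j}=w-\frac12+\frac1{4z}+\frac1{4j}\le w-\frac14 .
$$

Keep each long gap as a separate interval. If the horizon ends with a run of unit gaps, select every $m$-th slot of that run. A run and its following long gap use $w+\frac32$ receptions on average, which is $q$ times their total length. The other pieces use at most $q$ times their length, so the schedule meets the budget. Its expected cost is at most

$$
m\big(n-\tfrac32mN\big)-\tfrac14m^2N_1+\tfrac94m^2N+\tfrac14qn=\Phi+\tfrac14qn,
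$$

where $\Phi=mn+\frac12m^2N+\frac14m^2N_2$.

Since $k^2\ge3k-2$ for integers $k\ge1$, we have $\sum_ik_i^2\ge N+2N_2$. Then (14) and (13) give

$$
Q_n-\tfrac97\Phi\ge\tfrac{15}{28}(3p-1)\,mn-\eta\ge-\eta .
$$

So (15) also holds with $\frac97$ and $C_n$ in place of $\frac43$ and $C_n^\circ$.

Finally, Cauchy–Schwarz gives $C_n\ge C_n^\circ\ge n^2/(qn+1)$. Hence $qn/4$ is at most $q^2/4$ times either benchmark, up to $O(1)$. Both claims follow.

*Proof of (b).* Here $\Delta^*=m/2$. Let $u_j=B-B_{jm}$, and let $\chi_j$ indicate that update $j$ is dropped. Let $H_j$ and $o_j$ be the harvest and the overflow in the following $m$ slots. Then

$$
u_{j+1}-o_j=u_j-\chi_j+1-H_j,\qquad u_{j+1}o_j=0 .
$$

The variable $H_j$ is independent of the past, with mean 1 and variance $1-q$. Taking means gives $\sum_j\mathbb Eo_j=\sum_j\mathbb E\chi_j+O(1)$. Taking mean squares gives

$$
\mathbb Eu_{j+1}^2+\mathbb Eo_j^2\ge\mathbb Eu_j^2-2B\,\mathbb E\chi_j+1-q .
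$$

After the $k$-th unit overflows, the expected remaining harvest in the period is at most 1. Thus $\mathbb E(o_j-k)^+\le\Pr(o_j\ge k)$, and summing over $k\ge1$ gives $\mathbb Eo_j^2\le3\,\mathbb Eo_j$. Summing over $j$ now shows that the long-run fraction of dropped updates is at least $(1-q)/(2B+3)$.

A cycle of $k$ periods contains $k-1$ drops and contributes $m^2k^2\ge m^2\big(k+2(k-1)\big)$ to $Q_n$. The bound follows. ∎

## IV. Packet Drop Control with Full Power Down

In mode (F), no ratio to the clairvoyant holds uniformly in $q$. On a Bernoulli source of rate $\lambda$, each ON slot yields a reception with probability $\lambda$. So $\mathbb EM\le q\lambda n+1$, and Cauchy–Schwarz gives

$$
\Delta\ge\frac1{2q\lambda}. \tag{16}
$$

For $\lambda=q$ this is $1/(2q^2)$, whereas $\Delta^*<1/q$.

We therefore compare with the source itself. Let $r_t$ be the number of slots from $t$ through the first update at or after $t$. The values of $r_t$ over a gap of length $G$ sum to $G(G+1)/2$. Put

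$$
\Gamma_n=\mathbb E\sum_jG_j(G_j+1)\ge2n,\qquad\Lambda=\limsup_{n\to\infty}\frac{\Gamma_n}{2n}=\Delta_0+\frac12 .
$$

Thus $\Lambda$ is the mean wait for an update. It equals $1/\lambda$ for a Bernoulli source.

### A. Randomized Wake-Up Schemes

We use two schemes, both operating in rounds. The *memoryless* scheme has $k=1$ and the *periodic* scheme has $k=\lfloor1/q\rfloor$. Let $\epsilon=\sqrt q/k$. At the start of round $i$, let $d_i$ be $B$ minus the stored energy, and put $L_i=\lfloor\epsilon d_i\rfloor+1$.

1. The node stays OFF for $V_i\ge0$ slots, until it holds at least $B/2$ units.
2. A *window* of $Y_i$ slots follows. In the memoryless scheme, each slot independently carries an alarm with probability $1/L_i$, and the window ends with the first alarm. In the periodic scheme, $Y_i=kL_i$, and the alarms are at positions $u,u+L_i,\dots,u+(k-1)L_i$, with $u$ uniform on $\{1,\dots,L_i\}$.
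3. From each alarm, the node stays ON until it receives an update. We call this ON period a *stretch*. The round ends when the window and its last stretch have both ended.

Neither scheme needs to know $\Lambda$.

### B. The Worst-Case Age

**Theorem 4.** *Let $q\le\frac14$. There is an absolute constant $c$ such that the following hold.*

*(a) Suppose all gaps are at most $g$ and $2g/q^4\le B<\infty$. The memoryless scheme achieves $\Delta\le(1+c\sqrt q)\,\Lambda/q$ on every such source. The periodic scheme achieves $\Delta\le(1+c\sqrt q)\,\Lambda/(2q)$ on every such source that is oblivious.*

*(b) For every $\delta>0$ there is a reacting source with bounded gaps on which every (F) policy has $\Delta\ge(1-q-\delta)\,\Lambda/q$. There is an oblivious source with bounded gaps on which every (F) policy has $\Delta\ge\Lambda/(2q)$. Both bounds hold for any battery size.*

*Proof of (a).* Let $R_i$ be the number of ON slots in round $i$. Since $R_i\le kg\le B/2$, both schemes are feasible. Sums below run over the rounds that start before $n$. Put $U=\mathbb E\sum_ikL_i^2$.

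*Listening cost.* The quantity $R_i$ is at most the sum of $r_t$ over the alarm slots of round $i$. A slot $t$ of the window carries an alarm with conditional probability $1/L_i$, independently of $r_t$. In the memoryless scheme, this is because $r_t$ is determined by the source's randomness and the receptions before $t$. In the periodic scheme, it is because the source is oblivious. Windows are disjoint, and the expected number of window slots after $n$ is $O(1)$. Hence

$$
\mathbb E\sum_iL_iR_i\le\tfrac12\Gamma_n+O(1). \tag{17}
$$

Different stretches lie in different gaps, so their squared lengths have expected sum at most $\Gamma_n+O(1)$. A round has at most $k$ stretches, which gives $\mathbb E\sum_iR_i^2\le k\Gamma_n+O(1)$.

*Battery drift.* Let $H_i$ be the harvest in window $i$. Its conditional mean is $qkL_i$. Its conditional second moment is at most $qkL_i+2q^2k^2L_i^2\le3qkL_i^2$. By (2), $d_{i+1}\le(d_i-H_i)^++R_i$, and so

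$$
2d_iH_i\le d_i^2-d_{i+1}^2+H_i^2+2d_iR_i+R_i^2 .
$$

Using $\epsilon d_i\le L_i\le\epsilon d_i+1$ and (17),

$$
qU=\mathbb E\sum_iL_iH_i\le qn+\tfrac32\epsilon qU+\tfrac12\Gamma_n+\tfrac12\epsilon k\Gamma_n+O(1).
$$

Since $\epsilon\le\epsilon k=\sqrt q$ and $n\le\Gamma_n/2$, we conclude that

$$
U\le\frac{1+\sqrt q+q}{1-\frac32\sqrt q}\cdot\frac{\Gamma_n}{2q}+O(1). \tag{18}
$$

*Recharging.* For $i\ge2$, step 1 waits for at most $kg$ harvests. The conditional second moment of $V_i$ is therefore at most $2(kg/q)^2\le q^4B^2/2$. Also $V_i=0$ unless $d_i>B/2$, and in that case $L_i\ge q^{3/2}B/2$. It follows that $\mathbb E\sum_iV_i^2\le2qU+O(1)$.

*Age.* Each cycle is an OFF period followed by a stretch. In the memoryless scheme the OFF period is at most $V_i+Y_i$, and $\mathbb E\sum_iY_i^2\le2U$. Minkowski's inequality gives

$$
\sqrt{\mathbb EQ_n}\le\sqrt{2U}+\sqrt{2qU}+\sqrt{\Gamma_n}+O(1).
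$$

In the periodic scheme, the OFF period before the first stretch of round $i$ is at most $L_{i-1}+V_i+L_i$, with $L_0=0$. The OFF period before each later stretch is at most $L_i$. Hence

$$
\sqrt{\mathbb EQ_n}\le\sqrt U+\sqrt{U/k}+\sqrt{2qU}+\sqrt{\Gamma_n}+O(1),
$$

where $1/k\le2q$. Insert (18), divide by $\sqrt{2n}$, and let $n\to\infty$. Squaring gives both bounds.

*Proof of (b).* For the oblivious claim, take $\lambda=1$ in (16).

For the other claim, let $a_t\ge1$ be $t$ minus the last reception slot before $t$. Fix an integer $A$, and define

$$
\theta(a)=\begin{cases}1+q(a-1),&a\le A,\\ 1,&a>A.\end{cases}
$$

The source sends an update in slot $t$ with probability $1/\theta(a_t)$, using fresh randomness. Its gaps are at most $A+1$.

Given the past, the mean of $r_t$ is $\bar r(a_t)$, where $\bar r(a)=1+(1-1/\theta(a))\,\bar r(a+1)$ and $\bar r(a)=1$ for $a>A$. Backward induction gives $\bar r(a)\le\frac{1+q(a-1)}{1-q}$. We also have $\Gamma_n\le2\,\mathbb E\sum_{t\le n}r_t$ and $\sum_{t\le n}(a_t-1)\le Q_n/2$. Therefore

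$$
(1-q)\Lambda\le1+q\Delta . \tag{19}
$$

It remains to show that $\Delta$ is large. In mode (F), $D_t$ and $S_t$ are conditionally independent given the past. Hence

$$
qn\ge\mathbb E\sum_{t\le n}D_t=\mathbb E\sum_{t\le n}D_tS_t\,\theta(a_t)\ge\mathbb E\sum_{i\le M}\theta(T_i)-A .
$$

For every $T\ge1$ we have $\theta(T)\ge1-q+qT-qT^2/A$. It follows that

$$
(1-q)\,\mathbb EM\le\frac qA\,\mathbb EQ_n+A .
$$

Together with $\mathbb EM\cdot\mathbb EQ_n\ge n^2$, this gives $2\Delta\ge\sqrt{(1-q)A/q}$ for every policy. For large $A$, the term 1 in (19) is thus an arbitrarily small fraction of $q\Delta$, which proves the claim. ∎

## V. Comparison of Schemes

### A. The Bernoulli Source

For a Bernoulli source of rate $\lambda>q$, we have $f(s)=\lceil s\rceil-1+1/\lambda$ for $s>0$. Let $\beta$ be the fractional part of $1/q-1/\lambda$. Then (10) becomes

$$
\Delta^*=\frac1{2q}+\frac q2\Big(\frac{1-\lambda}{\lambda^2}+\beta(1-\beta)\Big).
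$$

This is the age achieved in [1] in mode (P) with an unlimited battery. Theorem 2 shows that their scheme is optimal among all causal policies, and that $\pi_B$ approaches it without knowing $\lambda$. For example, with $B=100$ the policy $\pi_B$ is within $4.3\%$ of the causal optimum on every renewal source. It is within a factor $1.39$ of the clairvoyant on every source.

In mode (F), bound (16) equals $\Lambda/(2q)$ for every $\lambda$. By Theorem 4, for small $q$ and large batteries, no oblivious source with bounded gaps is harder to first order than the Bernoulli source with the same $\Lambda$.

### B. A Bursty Source

The constant $4/3$ already appears on a simple fixed sequence. Let $h\ge3$ be odd and $q=1/(2h)$. Let updates occupy the residues $0,\dots,3h-1$ modulo $6h$.

The smallest integer threshold that meets the energy rate, which is the choice advocated in [1], is $h$. It receives the residues $0$, $h$ and $2h$, and contributes $18h^2$ per period to $Q_n$. Receiving the residues $0$, $(3h-1)/2$ and $3h-1$ uses the same energy and contributes $\frac12(3h-1)^2+(3h+1)^2$. The ratio tends to $4/3$ as $h\to\infty$.

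## VI. Conclusion

With partial power down, age thresholds need no model of the source. As the battery grows, a threshold read from the battery level becomes causally optimal on every renewal source with finite second moment, and comes within $4/3$ of a clairvoyant on every source. With full power down, bounded gaps and a large battery, randomized wake-ups attain the optimal worst-case constants at low harvesting rates.

Two constants remain undetermined in mode (P). Against a clairvoyant that cannot reorder gaps, we have located the best ratio only between $9/7$ and $4/3$. The lower bounds of Theorem 3(a) also use a reacting source, so a smaller ratio may be attainable on oblivious sources.
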